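\documentclass[12pt,reqno]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\Interval}{\mathcal{I}}

\title{A Short Proof of the Solvability of an Operator Riccati
Integral Equation in a Banach Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Artamonov's theorem: a nonautonomous Riccati integral
equation with self-adjoint nonnegative data has exactly one strongly continuous
solution $P(t)\in\Lin(X,X^*)$, and this solution is self-adjoint and
nonnegative. The coefficients, the uniformly bounded evolution family and its
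adjoint are assumed strongly continuous; the Banach space $X$ need not be
reflexive. The solution is written down explicitly and checked by
differentiating the inverse of a positive operator.
\end{abstract}

\section{Preliminaries}

Riccati integral equations for evolution families arise in linear-quadratic
control on a finite interval. In Hilbert spaces they have been solved by
successive approximations \cite{CurtainPritchard} and through the underlying
minimization problem \cite{Gibson}. For the autonomous equation, see also
\cite[Part IV]{BDDM}, where a local contraction is combined with an a priori
bound, and the variational treatment in \cite{LasieckaTriggiani}. All of these
arguments pass through an evolution family perturbed by a feedback term.

Artamonov \cite[Theorem 2]{Artamonov} proved unique solvability in
$\Lin(X,X^*)$ for a reflexive Banach space $X$. His proof is a monotone
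iteration. It relies on perturbed evolution families and their continuous
dependence on the perturbation, representation formulas for three linear
equations, a monotone convergence theorem from \cite{Koshkin}, and Dini's theorem.

Here we obtain the same theorem from the formula
\[
	P(t)=J_t^*\Bigl(I+\int_t^T J_rB(r)J_r^*\,dr\Bigr)^{-1}J_t ,
\]
in which $J_tx$ is the unperturbed trajectory issuing from $x$ at time $t$,
regarded as a vector of one fixed Hilbert space. Existence on the whole
interval, self-adjointness and nonnegativity of this function are visible from
the formula, and the equation is verified in a few lines. No approximation of
the solution, continuation argument or perturbed evolution family is involved.

The ingredients have a history. For a Hilbert space $X$, the formula is the
least-squares expression for the optimal cost, familiar from the variational
approach \cite{LasieckaTriggiani}. The differentiation in
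Proposition~\ref{Resolvent} is an operator form of the Bellman--Krein formula
\cite{Bellman,Krein}. The link between Fredholm resolvents and matrix Riccati
equations is due to Schumitzky \cite{Schumitzky} and Kailath \cite{Kailath};
see Milman \cite{Milman} for a related factorization approach to Riccati
integral equations. The closest computation known to us is that of Abi Jaber
\cite[Sec.~2.4]{AbiJaber}, who obtains a purely quadratic Riccati equation in
$L^2$ by differentiating the resolvent of a conditional covariance operator.
Our contribution is to take the formula as the definition of $P$, in a Banach
space, and to pass from the quadratic equation to the Riccati integral equation
by the support argument of Proposition~\ref{Causality}.

\textbf{1.1.} Let $X$ be a real or complex Banach space and let
$\Interval=[0,T]$. In the complex case $X^*$ consists of the continuous
conjugate-linear functionals. Thus the pairing $\langle y,x\rangle$, where
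$y\in X^*$ and $x\in X$, is linear in its first argument and conjugate-linear
in its second, like an inner product. An operator $A\in\Lin(X,X^*)$ is
\emph{self-adjoint and nonnegative}, written $A=A^*\geq0$, if the form
$\langle Ax,x'\rangle$ is Hermitian and nonnegative. For $A\in\Lin(X^*,X)$ the
same terms refer to the form $\langle y,Ay'\rangle$. If $\Hilbert$ is a Hilbert
space and $J\in\Lin(X,\Hilbert)$, then $J^*\in\Lin(\Hilbert,X^*)$ is defined by
$\langle J^*h,x\rangle=(h,Jx)$.

We write $C_s(\Interval;\Lin(X_1,X_2))$ for the set of strongly continuous
functions $F\colon\Interval\to\Lin(X_1,X_2)$. For such a function
$\|F\|_u=\sup_t\|F(t)\|$ is finite by the uniform boundedness principle, and
therefore products of such functions are strongly continuous. Integrals of
operator functions are taken on each vector separately.

\textbf{1.2.} The equation is formulated in terms of an evolution family.
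\begin{definition}
Operators $U_{t,s}\in\Lin(X)$, $0\leq s\leq t\leq T$, form a \emph{forward
evolution family} if $U_{s,s}=I$ and $U_{t,r}U_{r,s}=U_{t,s}$ whenever
$s\leq r\leq t$. A two-parameter family is called \emph{strongly continuous}
if it is so in each parameter separately.
\end{definition}

We work under the following conditions.
\begin{enumerate}
	\item\label{CondU} $U_{t,s}$ is a strongly continuous forward evolution
	family in $\Lin(X)$, and $\|U_{t,s}\|\leq M$.
	\item\label{CondAdj} The adjoint family $U_{t,s}^*\in\Lin(X^*)$ is
	strongly continuous.
	\item\label{CondCont} $C\in C_s(\Interval;\Lin(X,X^*))$,
	$B\in C_s(\Interval;\Lin(X^*,X))$ and $G\in\Lin(X,X^*)$.
	\item\label{CondPos} $G$, $C(t)$ and $B(t)$ are self-adjoint and
	nonnegative for every $t\in\Interval$.
\end{enumerate}
The \emph{Riccati integral equation} is
\begin{equation}\label{Riccati}
	P(t)=U_{T,t}^*GU_{T,t}+
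	\int_t^T U_{r,t}^*\{C(r)-P(r)B(r)P(r)\}U_{r,t}\,dr,\qquad t\in\Interval.
\end{equation}

\begin{remark}\label{OnAdjoint}
These are the conditions of \cite[Theorem 2]{Artamonov} without reflexivity;
the backward family $\overrightarrow{U}_{t,r}$ of that paper is $U_{r,t}^*$.
Condition~\ref{CondAdj} is part of the definition of the equation there
\cite[Definition 4]{Artamonov}, and the theorem describes it parenthetically as
a consequence of reflexivity. It is in fact an independent assumption. In
Subsection~3.2 we show that the conclusion can fail without it, and what then
remains true.
\end{remark}

\section{Resolvent representation of the solution}

Conditions \ref{CondU}--\ref{CondPos} are in force throughout this section.

\textbf{2.1.} Let $E$ be the vector space of bounded functions
$f\colon\Interval\to X$ with finitely many points of discontinuity. By
condition~\ref{CondPos},
\begin{equation}\label{Form}
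	(f,g)=\langle Gf(T),g(T)\rangle+\int_0^T\langle C(s)f(s),g(s)\rangle\,ds
\end{equation}
is a nonnegative Hermitian form on $E$. Factoring out its null space and
completing, we get a Hilbert space $\Hilbert$. A function in $E$ and its class
in $\Hilbert$ are denoted by the same letter. For $t\in\Interval$ define
$J_t\colon X\to\Hilbert$ by
\[
	(J_tx)(s)=
	\begin{cases}
		0, & 0\leq s<t,\\
		U_{s,t}x, & t\leq s\leq T.
	\end{cases}
\]
Then $\|J_t\|^2\leq M^2(\|G\|+T\|C\|_u)$. Putting $g=J_tx$ in \eqref{Form}, we
read off the adjoint:
\begin{equation}\label{Adjoint}
	J_t^*f=U_{T,t}^*Gf(T)+\int_t^T U_{s,t}^*C(s)f(s)\,ds,\qquad f\in E.
\end{equation}

\begin{proposition}\label{Continuity}
The functions $t\mapsto J_t$ and $t\mapsto J_t^*$ are strongly continuous.
\end{proposition}
\begin{proof}
Let $t\to t_0$. The functions $J_tx-J_{t_0}x$ are uniformly bounded and, by
condition~\ref{CondU}, tend to zero at $s=T$ and at every $s\neq t_0$.
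Dominated convergence in \eqref{Form} gives $J_tx\to J_{t_0}x$ in $\Hilbert$.
Likewise, condition~\ref{CondAdj} and dominated convergence in \eqref{Adjoint}
give $J_t^*f\to J_{t_0}^*f$ for $f\in E$. This extends to all of $\Hilbert$,
because $E$ is dense and the $J_t^*$ are uniformly bounded.
\end{proof}

\textbf{2.2.} The function $K(t)=J_tB(t)J_t^*\in\Lin(\Hilbert)$ is strongly
continuous. Its values are self-adjoint and nonnegative, since
$(h,K(t)h')=\langle J_t^*h,B(t)J_t^*h'\rangle$. We may therefore define
\begin{equation}\label{Formula}
	R(t)=\Bigl(I+\int_t^TK(s)\,ds\Bigr)^{-1},\qquad P(t)=J_t^*R(t)J_t,
\end{equation}
and $R(t)$ is self-adjoint with $0\leq R(t)\leq I$.

\begin{proposition}\label{Resolvent}
The function $R$ is norm continuous, and
\begin{equation}\label{Quadratic}
	R(t)=I-\int_t^T R(r)J_rB(r)J_r^*R(r)\,dr,\qquad t\in\Interval.
\end{equation}
\end{proposition}
\begin{proof}
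The identity $A_1^{-1}-A_2^{-1}=A_1^{-1}(A_2-A_1)A_2^{-1}$ gives
\begin{equation}\label{Difference}
	R(\tau)-R(t)=\int_t^\tau R(\tau)K(s)R(t)\,ds .
\end{equation}
Hence $\|R(\tau)-R(t)\|\leq\|K\|_u|\tau-t|$. Dividing \eqref{Difference} by
$\tau-t$ and letting $\tau\to t$, we see that for each $h\in\Hilbert$ the
function $R(t)h$ has the continuous derivative $R(t)K(t)R(t)h$. Integrate this
derivative over $[t,T]$ and use $R(T)=I$.
\end{proof}

\begin{proposition}\label{Causality}
If $0\leq t\leq r\leq T$, then
\begin{equation}\label{Shift}
	J_r^*R(r)J_t=P(r)U_{r,t},\qquad J_t^*R(r)J_r=U_{r,t}^*P(r).
\end{equation}
\end{proposition}
\begin{proof}
Let $x\in X$ and $f=J_tx-J_rU_{r,t}x$. Since $U_{s,t}=U_{s,r}U_{r,t}$ for
$s\geq r$, the function $f$ vanishes on $[r,T]$. By \eqref{Adjoint}, we have
$J_s^*f=0$, and hence $K(s)f=0$, for all $s\in[r,T]$. It follows that $R(r)f=f$,
and so $J_r^*R(r)f=J_r^*f=0$. This is the first identity. The second is its
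adjoint: for $x,x'\in X$,
\[
	(R(r)J_rx',J_tx)=\overline{(R(r)J_tx,J_rx')}
	=\overline{(R(r)J_rU_{r,t}x,J_rx')}=\langle P(r)x',U_{r,t}x\rangle.
	\qedhere
\]
\end{proof}

\section{Main result}

\textbf{3.1.} We can now solve the equation.

\begin{theorem}\label{Main}
Let $X$ be a Banach space, and let conditions \ref{CondU}--\ref{CondPos} hold.
Then Eq.~\eqref{Riccati} has exactly one solution in
$C_s(\Interval;\Lin(X,X^*))$. It is given by \eqref{Formula} and satisfies
$P(t)=P^*(t)\geq0$ for every $t\in\Interval$.
\end{theorem}
\begin{proof}
The function $P$ in \eqref{Formula} is strongly continuous by
Propositions~\ref{Continuity} and~\ref{Resolvent}. Its values are self-adjoint
and nonnegative, because $\langle P(t)x,x'\rangle=(R(t)J_tx,J_tx')$. Fix $t$,
multiply \eqref{Quadratic} by $J_t^*$ on the left and by $J_t$ on the right,
and apply \eqref{Shift}:
\begin{align*}
	P(t)&=J_t^*J_t-\int_t^T[J_t^*R(r)J_r]\,B(r)\,[J_r^*R(r)J_t]\,dr\\
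	&=J_t^*J_t-\int_t^TU_{r,t}^*P(r)B(r)P(r)U_{r,t}\,dr .
\end{align*}
By \eqref{Adjoint} with $f=J_tx$,
\[
	J_t^*J_t=U_{T,t}^*GU_{T,t}+\int_t^TU_{r,t}^*C(r)U_{r,t}\,dr .
\]
Thus $P$ satisfies \eqref{Riccati}.

Uniqueness is the usual Gronwall argument. If $Q$ is any strongly continuous
solution, then $D=P-Q$ satisfies
\[
	D(t)=-\int_t^TU_{r,t}^*\{D(r)B(r)P(r)+Q(r)B(r)D(r)\}U_{r,t}\,dr .
\]
With $c=M^2\|B\|_u(\|P\|_u+\|Q\|_u)$, induction on $n$ gives
$\|D(t)\|\leq\|D\|_u\,c^n(T-t)^n/n!$ for all $n\geq0$ and $t\in\Interval$.
Hence $D=0$, and the theorem is proved.
\end{proof}

\textbf{3.2.} We close with two remarks on condition~\ref{CondAdj}. Neither is
used in the proof above.

\begin{remark}
Condition~\ref{CondAdj} cannot be omitted, even in a Hilbert space. Let $T=1$,
and let $X=X^*=\ell^2$ with orthonormal basis $e_0,e_1,\dots$. Put
$e(1-1/n)=e_n$ for $n\geq1$, extend $e$ affinely between these points, and put
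$e(1)=0$. The function $e$ is bounded and weakly continuous on $[0,1]$, but it
is not norm continuous at $1$. The operators $N(t)x=(x,e(t))e_0$ are strongly
continuous in $t$ and satisfy $N(t)N(s)=0$. Consequently
\[
	U_{t,s}=I+N(s)-N(t)
\]
satisfies condition~\ref{CondU}. For $B=C=0$ and $G=I$, Eq.~\eqref{Riccati}
reads $P(t)=U_{1,t}^*U_{1,t}$. Then $P(t)e_0=e_0+e(t)$, so there is no strongly
continuous solution.
\end{remark}

\begin{remark}
Suppose that $X$ is reflexive and only conditions \ref{CondU}, \ref{CondCont}
and \ref{CondPos} hold. Then Theorem~\ref{Main} remains true with continuity in
the weak operator topology in place of strong continuity, the integrals being
Bochner integrals on each vector.

Indeed, $J_t$ is still strongly continuous. By reflexivity, the functions
$s\mapsto U_{s,t}^*y$ and $t\mapsto J_t^*h$ are weakly continuous, and so is
$t\mapsto Q(t)x$ for any $Q$ continuous in the weak operator topology. By
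Pettis' theorem, weakly continuous functions on an interval are strongly
measurable. All the operator functions involved are bounded, and their products
remain strongly measurable, so every integral above exists. Identity
\eqref{Difference} still makes $R$ norm continuous. Instead of differentiating
it, sum it over a partition $t=t_0<\dots<t_n=T$:
\[
	I-R(t)=\sum_{i=1}^n\int_{t_{i-1}}^{t_i}R(t_i)K(s)R(t_{i-1})\,ds .
\]
Letting the mesh tend to zero gives \eqref{Quadratic}. The function
$\langle P(t)x,x'\rangle=(R(t)J_tx,J_tx')$ is continuous, while
Proposition~\ref{Causality}, the verification of \eqref{Riccati} and the
uniqueness argument are unchanged.
\end{remark}

\end{document}
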